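# Locating a minisum circle with large fixed radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circle of prescribed radius $r$ is to be placed so that the weighted sum of its distances to given facilities is least. It is known that the optimal circle may miss every facility. We study this phenomenon when the facilities lie in a disc of radius $\rho r$ with $\rho<1$. For equal weights, the least number of facilities for which it can occur is $(32+o(1))\rho^{-4}$ as $\rho\to0$. For arbitrary weights, the best circle through one facility is optimal up to a factor $1+(2^{-14}+o(1))\rho^8$, and the best circle through two facilities up to a factor $1+(2^{-5}+o(1))\rho^2$. Both constants are best possible. We also determine the corresponding exponents for spheres in every fixed dimension.

## 1 Introduction

Brimberg, Juel and Schöbel [1] proved that a minisum circle with variable radius always passes through two of the existing facilities. This strengthened a one-point result of Drezner, Steiner and Wesolowsky [2], and it parallels the two-point property of median lines [5]. For a prescribed radius, [1] gives an example whose optimal circle meets no facility. Its authors therefore set incidence results aside in that case and propose a two-dimensional branch-and-bound search.

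In that example the facilities surround the center. Here we consider the opposite situation, which arises when a short measured arc is compared with its nominal radius: the facilities lie in a disc of radius $R=\rho r<r$. Can the optimal circle still avoid all of them? If so, what is lost by requiring it to pass through one or two?

It can avoid them, but for small $\rho$ only in very special instances, and very little is gained by doing so. The table gives our results for spheres in $\mathbb R^m$, with $m$ fixed and $\rho\to0$. The losses are worst-case relative losses over all numbers of facilities and all positive weights.

| Dimension | Fewest equally weighted facilities that an optimum can miss entirely | Loss for passing through one | Loss for passing through two |
|---|---|---|---|
| $m=2$ | $\sim 32\rho^{-4}$ | $\sim 2^{-14}\rho^{8}$ | $\sim 2^{-5}\rho^{2}$ |
| $m=3$ | $\sim 4\rho^{-2}$ | $\Theta(\rho^{6})$ | $\Theta(\rho^{6})$ |
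| $m\ge4$ | $\sim 4\rho^{-2}$ | $\Theta(\rho^{4})$ | $\Theta(\rho^{2})$ |

The facility counts come from explicit bounds that hold for every $\rho<1$. For $r=10R$, an equally weighted instance whose optimum meets no facility needs more than 316,000 facilities in the plane, whereas 399 suffice in space.

The variable radius model has been extended to hyperspheres and to other norms in [6, 7, 8]. Har-Peled [3] gave a near-linear time approximation scheme for minisum shape fitting. We know of no earlier incidence threshold or sharp loss bound of the above kind for a fixed radius. Our starting point is the trace argument of [1, Theorem 1 and Lemma 8], and our examples place facilities just inside and just outside a circle, as in [1, Figure 5]. The use of Chebyshev polynomials to bound moments is classical [4]. The new step is to take the trace over the tangential directions only and to treat the resulting inequality as a moment problem.

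Section 2 fixes the notation. Section 3 determines how many facilities are needed to avoid incidence. Sections 4 and 5 treat the losses for one and two facilities, and Section 6 draws the consequences for computation. Section 7 lists some open questions.

## 2 Notation

The existing facilities are distinct points $A_1,\dots,A_n\in\mathbb R^m$, where $m,n\ge2$. They have weights $w_j>0$ with sum $W$. We say "circle" in every dimension. We scale so that $r=1$, and assume that the facilities lie in a closed ball with center $Z$ and radius $\rho<1$. Put
$$\eta=1-\sqrt{1-\rho^2}=\tfrac12\rho^2+O(\rho^4).$$

For a center $X$, let $d_j=|A_j-X|$ and $h_j=d_j-1$. The objective is
$$f(X)=\sum_j w_j|h_j|.$$
The sets $J_+,J_0,J_-$ contain the indices for which $h_j$ is positive, zero and negative. We write $\sigma_j=w_j\operatorname{sign}h_j$ and $\Delta=\sum_j\sigma_j$.

For $k=0,1,2$, let $f_k$ be the minimum of $f$ over all centers with $|J_0|\ge k$. These minima exist, and $f_0$ is the optimal value. Let $\Lambda_k(\rho)$ be the smallest factor such that $f_k\le\Lambda_k(\rho)f_0$ for all instances in $\mathbb R^m$.

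Asymptotic statements refer to $\rho\to0$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $m$.

## 3 Finding an optimal circle that meets no facility

We begin with necessary conditions. The inequality $\Delta>0$ is Lemma 8 of [1].

**Lemma 1.** *Let $X$ be a local minimizer of $f$ with $J_0=\emptyset$. Then $X$ is neither a facility nor $Z$. Put*
$$a=\frac{Z-X}{|Z-X|},\quad u_j=\frac{A_j-X}{d_j},\quad t_j=a\cdot u_j,\quad y_j=1-t_j,\quad Y=\sum_j\sigma_jy_j^2 .$$
*The sets $J_+$ and $J_-$ are nonempty, $y_j<\eta$ for $j\in J_+$, and*
$$\sum_j\sigma_jy_j=\Delta>0,\qquad \sum_j\sigma_jt_j^2=Y-\Delta, \tag{1}$$
$$(m-3)\Delta+Y\ \ge\ E:=\sum_j\frac{w_j|h_j|}{d_j}\,(m-2+t_j^2)>0. \tag{2}$$

**Proof:** Near $X$ we have $f=\sum\sigma_jh_j$ with constant signs. If $X=A_i$, then
$$f(X+v)+f(X-v)-2f(X)=-2w_i|v|+O(|v|^2)$$
is negative for small $v\neq0$, which is impossible. Hence $f$ is smooth near $X$, and
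$$\sum_j\sigma_ju_j=0,\qquad H=\sum_j\frac{\sigma_j}{d_j}(I-u_ju_j^T)\succeq0 .$$
We use the identity
$$\frac{\sigma_j}{d_j}=\sigma_j-\frac{w_j|h_j|}{d_j}. \tag{3}$$
Together with $\operatorname{tr}H\ge0$ it gives $\Delta>0$. Thus $J_+\ne\emptyset$, and so $X\ne Z$.

Let $j\in J_+$. Then $t_j>0$, since otherwise $|A_j-Z|\ge d_j>1$. The distance of $A_j$ from the line $XZ$ is $d_j\sqrt{1-t_j^2}\le\rho$, so $y_j<\eta$. The equation $\sum\sigma_jt_j=0$ now shows that $J_-\neq\emptyset$, and it gives both identities in (1).

The trace of $H$ on $a^\perp$ is $\sum\sigma_j(m-2+t_j^2)/d_j\ge0$. By (1) and (3), this is (2). ◇

Define
$$N_2=\frac8{\eta^2}-\frac8\eta+1,\qquad N_m=\frac2\eta-1\quad(m\ge3).$$

**Lemma 2.** *In the situation of Lemma 1 we have $W>N_m\Delta$. For $m=2$, more precisely,*
$$W\ge N_2\Delta+8E/\eta^2. \tag{4}$$

**Proof:** Suppose a polynomial $T$ satisfies $T\ge-1$ on $[0,\infty)$ and $T\le1$ on $[0,\eta]$. Then $\sigma_jT(y_j)\le w_j$ for every $j$.

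For $T(y)=2y/\eta-1$ this inequality is strict on $J_+$. Summing and using (1) gives $W>(2/\eta-1)\Delta$.

For $m=2$ take the Chebyshev polynomial $T(y)=2(2y/\eta-1)^2-1$. Summing gives
$$W\ge 8Y/\eta^2-8\Delta/\eta+\Delta,$$
and (2) says that $Y\ge\Delta+E$. ◇

For integer weights, put $\delta=1$ if $W$ is odd and $\delta=2$ if $W$ is even.

**Theorem 1.** *Let $\rho<1$ and let the weights be positive integers with $W\le\delta N_m$. Then every locally optimal circle meets a facility.*

**Proof:** If $J_0=\emptyset$, then $\Delta$ is a positive integer of the same parity as $W$. Hence $\Delta\ge\delta$, contradicting Lemma 2. ◇

To show that the bound is sharp we need globally optimal examples. The next lemma supplies them.

**Lemma 3.** *Let $u_1,\dots,u_n$ be unit vectors, not necessarily distinct, and let $s_j=\pm1$. Suppose that*
$$\sum_j s_ju_j=0,\qquad H_0=\sum_j s_j(I-u_ju_j^T)\succ0,$$
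*and that only one unit circle contains all $u_j$. For all sufficiently small $\varepsilon_j>0$, the facilities $A_j=(1+s_j\varepsilon_j)u_j$ with unit weights have the origin as their unique optimal center.*

**Proof:** The function $g=\sum s_jh_j$ satisfies $g\le f$, $g(0)=f(0)$ and $\nabla g(0)=0$. By continuity, its Hessian is positive definite on a ball $U$ about $0$ that does not depend on the small $\varepsilon_j$. Hence $f>f(0)$ on $U\setminus\{0\}$.

Outside $U$, the sum $\sum\big||u_j-X|-1\big|$ is at least some $c>0$. There $f\ge c-\sum\varepsilon_j$, which exceeds $f(0)=\sum\varepsilon_j$ when the $\varepsilon_j$ are small. ◇

**Theorem 2.** *Let $\rho<1$, and let $\delta=1$ or $2$ according as $n$ is odd or even. In each of the following cases there is an instance with $n$ unit weights whose unique optimal circle meets no facility:*

*(a) $m=2$ and $n\ge\delta(8K^2-8K+1)$ for some even integer $K>1/\eta$;*

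*(b) $m\ge3$, $n\ge4$ and $n>\delta N_m$.*

*Consequently, the least such $n$ is $32\rho^{-4}+O(\rho^{-2})$ for $m=2$ and $4\rho^{-2}+O(1)$ for $m\ge3$.*

**Proof:** Fix a unit vector $a$, and call $1-a\cdot u$ the level of a unit vector $u$. The unit vectors of level at most $y<\eta$ lie in the ball with center $(1-y)a$ and radius $\sqrt{y(2-y)}<\rho$. It therefore suffices to verify the hypotheses of Lemma 3 with levels below $\eta$. Repeated directions are given different $\varepsilon_j$.

(a) Let $y$ be slightly larger than $1/K$. Take

- $(K-1)(2K-1)$ directions equal to $a$, with sign $+$;
- $\beta=K(2K-1)$ directions of level $y$, with sign $+$;
- $\beta'=4K(K-1)$ directions of level $y'=(\beta y-1)/\beta'$, with sign $-$.

Divide each of the last two groups equally between the two sides of $a$. There are $8K^2-8K+1$ directions in total. We have $\sum s_j=1=\sum s_jy_j$, so by symmetry $\sum s_ju_j=0$.

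The matrix $H_0$ is diagonal with entries $2-Y$ and $Y-1$, where $Y=\beta y^2-\beta'y'^2$. At $y=1/K$ we have $y'=1/(2K)$, $Y=1$ and $dY/dy=2\beta(y-y')>0$. Hence $H_0\succ0$ for $y$ slightly larger than $1/K$. There are five different directions, so they determine the circle.

Doubling all multiplicities gives an example with even $n$. Adding one direction twice, with opposite signs, increases $n$ by two and preserves the hypotheses.

(b) Put $\beta=(n+\delta)/2\ge3$ and $y=\delta/\beta$. The assumption on $n$ says that $y<\eta$. In a three-dimensional subspace containing $a$, take a regular $\beta$-gon of level $y$ with sign $+$, and $\beta-\delta$ copies of $a$ with sign $-$.

Then $\sum s_ju_j=0$. The eigenvalues of $H_0$ are $\delta(2-y)$ once, $\delta y/2$ twice, and $\delta$ in the remaining directions. The $u_j$ affinely span the subspace. Any center equidistant from them thus projects to $0$, and it equals $0$ if the radius is one.

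The last assertion follows from (a), (b) and Theorem 1. ◇

Theorem 1 is therefore exact for every $n\ge4$ when $m\ge3$. In the plane it is exact for all $n=\delta(8K^2-8K+1)$ with $K$ even.

## 4 Finding a circle through one facility

With arbitrary real weights, $\Delta$ may be arbitrarily small, and incidence is no longer forced. However, the inequalities of Section 3 show that the objective is then almost flat along the line $XZ$.

**Lemma 4.** *Let $W=1$, and let $X$ be optimal with $J_0=\emptyset$ and $f(X)=F$. Let $\ell_j\le\rho$ be the distance of $A_j$ from the line $XZ$, and put $B=\sum\sigma_j\ell_j^2$. Then $h_j=O(\rho)$ and $y_j=O(\rho^2)$ for all $j$, $B\ge0$, and*
$$f_1\le F+\big(\tfrac12+O(\rho^2)\big)BF^2 .$$

**Proof:** There are facilities on both sides of the circle, so $|h_j|\le2\rho$, $F\le2\rho$ and $|Z-X|\ge1-\rho$. Along $X+\tau a$ with $|\tau|\le4\rho$ we have
$$d_j'=-\sqrt{1-\ell_j^2/d_j^2}=-1+O(\rho^2),\qquad d_j''=\ell_j^2/d_j^3 .$$
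In particular $y_j=O(\rho^2)$.

Some facility has $|h_j|\le F$. Moving in the appropriate direction, we thus meet a first facility at some $|\tau|\le(1+O(\rho^2))F$. Until then $\sigma_j/d_j^3\le\sigma_j$ for all $j$, so $f''\le B$. Since $f'(0)=0$ and $f''(0)\ge0$, the claims follow. ◇

For the lower bounds we need a quantitative version of Lemma 3. Fix an orthonormal basis $a,b_1,\dots,b_{m-1}$. Define the acute angle $\varphi$ by $\sin\varphi=\rho-\rho^2$, and put $\kappa=1-\cos\varphi\sim\rho^2/2$.

**Lemma 5.** *Consider a family of instances $A_j=(1+s_j\varepsilon)u_j$, indexed by $\rho$, with the following properties.*

*(i) There are at most $2m+1$ unit vectors $u_j$, all within angle $\varphi$ of $a$. They include $a$ and all the vectors $a\cos\varphi\pm b_i\sin\varphi$.*

*(ii) The weights lie between positive constants depending only on $m$, and $\sum\sigma_ju_j=0$, where $\sigma_j=s_jw_j$.*

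*(iii) $0<\varepsilon\le c\rho^2$ for a sufficiently small $c=c(m)\le1$.*

*(iv) The Hessian of $g=\sum\sigma_jh_j$ at $0$ is $\operatorname{diag}(\lambda_0,\lambda_1,\dots,\lambda_1)$, where $\lambda_0,\lambda_1>0$ and $\rho\varepsilon=o(\min(\lambda_0,\lambda_1))$.*

*Then*
$$\Lambda_1(\rho)-1\ \ge\ \big(1-o(1)-O(\varepsilon/\rho^2)\big)\,\frac{\varepsilon}{2W(1/\lambda_0+\rho^2/\lambda_1)} .$$

**Proof:** The facilities lie in a ball of radius $\sin\varphi+\varepsilon\le\rho$, and $f_0\le f(0)=W\varepsilon$. Let $X=X_0a+X_\perp$ attain $f_1$. The claimed bound tends to zero, so we may assume $f(X)\le2f(0)$.

*Position of $X$.* Each $|h_j|$ is $O(\varepsilon)$, whence
$$|X|^2-2u_j\cdot X=O(\varepsilon)\quad\text{for all } j.$$
Subtracting the equations for $a\cos\varphi\pm b_i\sin\varphi$ gives $X_\perp=O(\varepsilon/\rho)$. Comparing their average with the equation for $a$ gives $X_0=O(\varepsilon/\rho^2)$, so $|X_0|\le1$ if $c$ is small. The equation for $a$ now reads $X_0(X_0-2)=O(\varepsilon)$. Thus $|X|=O(\varepsilon/\rho)$.

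*Third derivatives.* By (i) and (ii) we have $\Delta=\sum\sigma_j(1-a\cdot u_j)=O(\rho^2)$ and
$$\sum_j\sigma_j(A_j-a)=\varepsilon\sum_j w_ju_j-\Delta a=O(\rho^2).$$
At a point of norm at most $1/2$, each third derivative of $g$ has the form $\sum\sigma_j\Phi(A_j)$, where $\Phi$ has bounded derivatives near $a$. Expanding $\Phi$ about $a$ shows that this sum is $O(\rho^2)$. Hence the Hessian changes by only $O(\rho\varepsilon)$ between $0$ and $X$. Since $f\ge g$, $g(0)=f(0)$ and $\nabla g(0)=0$, we obtain
$$f(X)-f(0)\ge\big(\tfrac12-o(1)\big)\big(\lambda_0X_0^2+\lambda_1|X_\perp|^2\big). \tag{5}$$

*Incidence.* For some $j$ we have $|A_j-X|^2=1$. Expanding this equation gives
$$\big(1-O(\varepsilon/\rho^2)\big)\varepsilon\le|u_j\cdot X|\le|X_0|+\rho|X_\perp| .$$
By the Cauchy–Schwarz inequality, the square of the right side is at most
$$\big(\lambda_0X_0^2+\lambda_1|X_\perp|^2\big)\big(1/\lambda_0+\rho^2/\lambda_1\big).$$
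Insert this in (5) and divide by $W\varepsilon$. ◇

**Theorem 3.** *As $\rho\to0$,*
$$\Lambda_1(\rho)-1=\begin{cases}(2^{-14}+o(1))\rho^8,&m=2,\\ \Theta(\rho^6),&m=3,\\ \Theta(\rho^4),&m\ge4.\end{cases}$$

**Proof:** *Upper bounds.* We may assume the situation of Lemma 4. Then $E=(m-1+O(\rho))F$, $Y=O(\rho^4)$, and $\Delta=O(\rho^2)$ by Lemma 2.

By (2), $F=O(\rho^4)$ for $m=3$ and $F=O(\rho^2)$ for $m\ge4$. Since $B\le\rho^2$, Lemma 4 gives the upper bounds for $m\ge3$.

Let $m=2$. Multiplying (4) by $\eta^2/8$ gives $(1-\eta)\Delta+E\le\eta^2/8$, and therefore
$$\Delta+F\le\rho^4/32+O(\rho^5). \tag{6}$$
We have $\ell_j^2=d_j^2(1-t_j^2)$ and $\sigma_jd_j^2=\sigma_j+w_j|h_j|(d_j+1)$. Using (1), (2) and (6) in turn,
$$B=2\Delta-Y+O(\rho^2F)\le\Delta-F+O(\rho F)\le\rho^4/32-2F+O(\rho^5).$$
Lemma 4 now yields
$$f_1/F-1\le\tfrac12F(\rho^4/32-2F)+O(\rho^9)\le2^{-14}\rho^8+O(\rho^9).$$

*Lower bound for $m=2$.* Fix $0<\gamma<1/4$ and put
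$$S=\kappa^2/8\sim\rho^4/32,\qquad \varepsilon=S/4,\qquad \Delta=(\tfrac34-\gamma)S .$$
In Lemma 5 take the following five directions:

- $a$, with sign $+$ and weight $\frac14+\Delta-\Delta/\kappa$;
- the two directions of level $\kappa$, each with sign $+$ and weight $\frac18+\Delta/(2\kappa)$;
- the two directions of level $\kappa/2$, each with sign $-$ and weight $\frac14$.

Then $\sum\sigma_j=\sum\sigma_jy_j=\Delta$, so $\sum\sigma_ju_j=0$. Moreover $W=1+\Delta$ and $Y=S+\kappa\Delta$. The Hessian is diagonal by symmetry, and by (3) its entries are
$$\lambda_0=2\Delta-Y+O(\rho^2\varepsilon)=(\tfrac12-2\gamma+o(1))S,$$
$$\lambda_1=Y-\Delta-(1+o(1))\varepsilon=(\gamma+o(1))S .$$
Lemma 5 gives $\Lambda_1-1\ge(1-4\gamma-o(1))S^2/16$. Since $S^2/16\sim2^{-14}\rho^8$ and $\gamma$ is arbitrary, the bound follows.

*Lower bounds for $m\ge3$.* Give each direction $a\cos\varphi\pm b_i\sin\varphi$ sign $+$ and weight $1/(2m-2)$. Give $a$ sign $-$ and weight $\cos\varphi$. Then $\sum\sigma_ju_j=0$, and
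$$\lambda_0=\frac{\sin^2\varphi}{1+\varepsilon},\qquad \lambda_1=\frac{(m-3)\kappa+\kappa^2}{m-1}-(2+o(1))\varepsilon .$$
Take $\varepsilon=c\rho^4$ for $m=3$ and $\varepsilon=c\rho^2$ for $m\ge4$, with $c=c(m)$ small. Then $\lambda_1\ge\varepsilon$ and $1/\lambda_0+\rho^2/\lambda_1=O(\rho^{-2})$. By Lemma 5, $\Lambda_1-1$ is at least a positive multiple of $\varepsilon\rho^2$. ◇

## 5 Finding a circle through two facilities

Once the circle meets a facility, we rotate it about that facility until it meets a second one. Put $\nu=3$ if $m=3$, and $\nu=1$ otherwise.

**Lemma 6.** *Every instance satisfies $f_2\le(1+O(\rho^{2\nu}))f_1$. For $m=2$ we have $f_2\le(1+\rho^2/32+O(\rho^3))f_1$.*

**Proof:** Let $X$ attain $F=f_1$. We may assume $J_0=\{s\}$, and we take $A_s$ as the origin. Then $|X|=1$ and $|h_j|\le|A_j|\le2\rho$. Put
$$P=\sum_jw_j|A_j|,\qquad q=F/P .$$

For a unit vector $v\perp X$, consider $X(\tau)=X\cos\tau+v\sin\tau$. Write $z_j=A_j\cdot X(\tau)$ and $x_j=A_j\cdot X'(\tau)$. From $d_j^2=1+|A_j|^2-2z_j$ we get
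$$z_j=\tfrac12|A_j|^2-h_j-\tfrac12h_j^2, \tag{7}$$
$$d_j'=-\frac{x_j}{d_j},\qquad d_j''=\frac{z_j}{d_j}-\frac{x_j^2}{d_j^3},\qquad d_j'''=-d_j'+O(|A_j|^2). \tag{8}$$
Let $g(\tau)=\sum\sigma_jh_j(X(\tau))$, with the signs taken at $\tau=0$. By the choice of $X$, we have $g'(0)=0$ and $g''(0)\ge0$ for every $v$.

Let $G$ be the sum of the values $g''(0)$ as $v$ runs through an orthonormal basis of $X^\perp$. Then $0\le g''(0)\le G$ for every $v$. By (7) and (8),
$$\begin{aligned}G&=\sum_j\sigma_j\Big(\frac{(m-1)z_j}{d_j}-\frac{|A_j|^2-z_j^2}{d_j^3}\Big)\\&=\frac{m-3}2\sum_j\sigma_j|A_j|^2-(m-1)F+O(\rho F+\rho^3P).\end{aligned}\tag{9}$$
The first term of the last line is $O(\rho P)$, and it vanishes for $m=3$. Since $G\ge0$, we conclude that
$$q=O(\rho^\nu),\qquad G=O(\rho^\nu P). \tag{10}$$

Some $j\ne s$ satisfies $|h_j|\le q|A_j|$, and then $z_j=O(\rho|A_j|)$ by (7). Choose $v$ parallel to the component of $A_j$ orthogonal to $X$. For $\tau=O(\rho)$ we have $|d_j'|\ge(1-O(\rho))|A_j|$. With the appropriate sign of $v$, the circle thus first meets a second facility at some $0<\tau^*\le(1+O(\rho))q$.

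On $[0,\tau^*]$ we have $f=g$. By (8), $g''=O(P)$, so $g'=O(\rho P)$ and $g'''=O(\rho P)$ on this interval. Taylor's formula gives
$$f_2/F-1\le\big(\tfrac12+O(\rho)\big)\,qG/P+O(\rho q^2). \tag{11}$$
Together with (10), this proves the first claim.

Now let $m=2$, and evaluate everything at $\tau=0$. We have $|A_j|^2=x_j^2+z_j^2$, and $\sum w_jz_j^2=O(\rho^2P)$ by (7) and (10). The condition $g'(0)=0$ gives $\sum\sigma_jx_j=O(\rho F)$. With $\xi=Z\cdot v$ we have $|\xi|\le\rho$ and $|x_j-\xi|\le\rho$. Hence
$$-\sum_j\sigma_jx_j^2=-\sum_j\sigma_jx_j(x_j-\xi)-\xi\sum_j\sigma_jx_j\le\rho P+O(\rho^3P).$$
Inserting this in (9), we obtain
$$0\le G/P\le\rho/2-q+O(\rho^2). \tag{12}$$
The right side of (11) is therefore at most $\frac12q(\rho/2-q)+O(\rho^3)\le\rho^2/32+O(\rho^3)$. ◇

**Theorem 4.** *As $\rho\to0$,*
$$\Lambda_2(\rho)-1=\begin{cases}\rho^2/32+O(\rho^3),&m=2,\\ \Theta(\rho^6),&m=3,\\ \Theta(\rho^2),&m\ge4.\end{cases}$$

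**Proof:** The upper bounds follow from Lemma 6 and Theorem 3. For $m=3$, the lower bound follows from $\Lambda_2\ge\Lambda_1$.

For $m\ne3$, place a heavy facility of weight $M$ at the origin. Place $2m-2$ light facilities of weight one at the points $\zeta a\pm\rho b_i$. Given $h=O(\rho^2)$, to be specified below, choose
$$\zeta=\rho^2/2-h+O(\rho^4)$$
so that the light facilities have distance exactly $1+h$ from $a$. All facilities lie within distance $\rho$ of $\zeta a$, and $f_0\le f(a)=2(m-1)|h|$.

Let $L$ be the least cost of a circle through the origin and a light facility. Then $f_2\le L$ for every $M$. As $M\to\infty$, the centers attaining $f_2$ stay bounded. Each of their limit points is a unit vector whose circle meets a light facility. Hence $f_2\to L$, and $\Lambda_2\ge L/f(a)$.

For a unit vector $X=X_0a+\sum X_ib_i$, the squared distances to the light facilities are
$$(1+h)^2+2\zeta(1-X_0)\mp2\rho X_i .$$
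Expand the square roots in pairs and use $\sum_{i\ge1} X_i^2=(1-X_0)(1+X_0)$. This gives
$$\sum_jh_j=2(m-1)h+(1-X_0)\big[2(m-1)\zeta-\rho^2(1+X_0)+O(\rho^4)\big]. \tag{13}$$
The cost $f(X)$ is at least the absolute value of (13).

For $m\ge4$, take $h=\rho^2/12$. The bracket is then at least $\rho^2/2-O(\rho^4)$. If the circle meets a light facility $A$, then
$$2A\cdot(X-a)=(1+h)^2-1\ge2h .$$
Since $|A|\le2\rho$, we get $|X-a|\ge\rho/24$. As $1-X_0=|X-a|^2/2$, the difference $L-f(a)$ is at least a positive multiple of $\rho^4$. This is the required bound, because $f(a)=\Theta(\rho^2)$.

For $m=2$, take $h=-\rho^2/4$. Then $f(a)=\rho^2/2$ and $\zeta=3\rho^2/4+O(\rho^4)$. Meeting a light facility means that
$$\pm\rho X_1+\zeta X_0=(\rho^2+\zeta^2)/2,$$
so $X_1=O(\rho)$ and $X_0=\pm1+O(\rho^2)$. If $X_0$ is near $-1$, then (13) equals $5\rho^2/2+O(\rho^4)$. If $X_0$ is near $1$, then $|X_1|=\rho/4+O(\rho^3)$ and $1-X_0=\rho^2/32+O(\rho^4)$. In that case (13) equals $-\rho^2/2-\rho^4/64+O(\rho^6)$. Thus $L/f(a)\ge1+\rho^2/32-O(\rho^4)$. ◇

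In the plane, three weighted facilities therefore suffice to defeat the two-point property, however large the radius is.

## 6 Solution approaches for the large radius case

We return to the plane and to the original scale. The centers of circles through a facility lie on the $n$ circles of radius $r$ about the facilities. These cut one another into $O(n^2)$ arcs, on each of which $f$ is smooth.

Under the hypothesis of Theorem 1, these arcs contain every optimal center. The two-dimensional search of [1, Section 5] may then be replaced by one-dimensional searches, as in the variable radius case. For arbitrary weights, the best center on the arcs is optimal up to the factor of Theorem 3.

Numerical search can be avoided altogether by evaluating the at most $n(n-1)$ circles of radius $r$ through two facilities, which takes $O(n^3)$ operations. Theorem 4 gives the worst-case loss of this method to leading order. The method is exact unless the best fit is very close.

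**Corollary 1.** *There are absolute constants $C,\rho_0>0$ with the following property. If $m=2$, $\rho=R/r<\rho_0$, and the optimal value exceeds $(1+C\rho)WR^2/r$, then every optimal circle meets at least two facilities.*

**Proof:** Scale to $r=1$. An optimal circle with $J_0=\emptyset$ has cost $O(\rho^4W)$ by (6). An optimal circle with $|J_0|=1$ has cost $qP\le(\rho/2+O(\rho^2))\cdot2\rho W$ by (12). ◇

## 7 Conclusion

The incidence properties of minisum circles largely survive when the radius is fixed, provided it is large compared with the spread of the facilities. In the plane, one incidence is forced for up to about $32(r/R)^4$ equally weighted facilities. For arbitrary weights, imposing one or two incidences has a relative cost of order $(R/r)^8$ or $(R/r)^2$, with the sharp constants found above. The coefficient $m-3$ in (2) and (9) accounts for the different behavior of the plane, of three-dimensional space, and of higher dimensions.

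We have not determined the leading constants of the losses for $m\ge3$, the functions $\Lambda_k(\rho)$ when $\rho$ is not small, or the exact planar threshold for every $n$. It would also be of interest to study the same questions for other norms.
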